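# Agnostic Active Learning Matches ERM on Every Distribution with a Fraction of the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2025) proved that agnostic active learning improves on passive learning for every concept class, by a factor proportional to the best-in-class error rate $\beta$. That theorem compares two worst cases. We prove that the improvement holds *distribution by distribution*. For every class of VC dimension $d$, every distribution, every sample size $m$ and every fixed $\alpha>0$, an active learner requesting $(2+\alpha)\beta m+\tilde O(d/\varepsilon)$ labels, in two rounds, has expected error at most $\varepsilon$ above the *actual* expected error of empirical risk minimization (ERM) on $m$ labeled examples. The constant $2$ is optimal.

We also determine the saving available for each distribution. As $m$ grows, the fraction of labels needed to match ERM on every VC class is exactly the probability that the label is a fair coin flip given the instance. When this probability is zero, the saving is unbounded, at any noise level. For well-specified problems we give a finite-sample formula for the number of labels, tight up to logarithmic factors for bounded $d$.

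## 1 Introduction

An active learner receives unlabeled examples and chooses which labels to request. Its purpose is to reach the accuracy of ordinary *passive* learning while paying for fewer labels. In the agnostic setting, where nothing is assumed about the distribution, such savings were long known only under restrictions on the class or the distribution. Hanneke (2025) removed these restrictions from the minimax theory, showing that the worst-case query complexity of every VC class has a smaller leading term than its worst-case passive sample complexity.

A user of a learning algorithm faces one distribution, which is rarely the worst one. Passive learning may converge on it much faster than its minimax bound, and also faster than the minimax bound for active learning. A comparison of worst cases then says nothing about which method is cheaper. The question behind the subject is a pointwise one:

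> *Whatever accuracy passive learning actually attains on a given distribution, can active learning attain it with fewer labels?*

For noise-free problems, Balcan, Hanneke, and Vaughan (2010) and Hanneke (2012) gave a positive asymptotic answer. With noise, Hanneke (2012) showed that one cannot improve on all passive algorithms, and proposed ERM as the benchmark. The present work gives a finite-sample answer for this benchmark, valid for all VC classes and all distributions, and identifies the optimal fraction of labels.

## 2 Background and Summary of the Main Result

Let $\mathbb C$ be a class of functions $\mathcal X\to\{-1,+1\}$ of VC dimension $1\le d<\infty$. We assume the $\sigma$-algebra on $\mathcal X$ is countably generated, and make the usual measurability assumptions on $\mathbb C$. For a distribution $P$ of $(X,Y)$ with marginal $P_X$, write
$$\mathrm{er}(h)=\mathrm{er}_P(h)=\Pr(h(X)\ne Y),\qquad \beta=\inf_{h\in\mathbb C}\mathrm{er}_P(h),\qquad \eta(x)=\mathbb E[Y\mid X=x].$$
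The empirical error on a sample $S$ is $\hat{\mathrm{er}}_S$. An active learner sees the instances of an i.i.d. sequence from $P$, queries some of their labels, and returns a classifier $\hat h$. This classifier may be randomized and need not belong to $\mathbb C$. A *round* is a batch of simultaneous queries.

An **ERM learner** takes $m\ge3$ labeled examples $S$ and returns some $\hat f_m\in\mathbb C$ minimizing $\hat{\mathrm{er}}_S(h)+\pi(h)$ to within $1/m$. Here $\pi:\mathbb C\to[0,\infty)$ is any penalty chosen before seeing the data, and ties may be broken by any rule. Plain ERM has $\pi=0$. The definition also covers structural risk minimization within $\mathbb C$. By conditioning on a random Gumbel penalty, it covers Gibbs classifiers over finite classes.

We say that an active learner **$\varepsilon$-matches** the ERM learner at sample size $m$ if
$$\mathbb E\,\mathrm{er}_P(\hat h)\le \mathbb E\,\mathrm{er}_P(\hat f_m)+\varepsilon\qquad\text{for every }P .$$

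The minimax passive sample complexity for excess error $\varepsilon$ has leading term $d\beta/\varepsilon^2$. Hanneke (2025) showed that $O(d\beta^2/\varepsilon^2)+\tilde O(d/\varepsilon)$ queries suffice, and the leading term is optimal (Kääriäinen, 2006; Beygelzimer, Dasgupta, and Langford, 2009). Both bounds can be far from the truth for a given $P$. For example, take thresholds under a uniform marginal, with $\eta$ crossing zero linearly. Then $\beta$ is a constant, yet ERM needs only about $\varepsilon^{-3/2}$ examples.

**Contributions of this Work:** Let $m_P(\varepsilon)$ be the number of examples with which ERM actually reaches expected excess error $\varepsilon$ under $P$. For any fixed $\alpha>0$, we show that excess error $(1+\alpha)\varepsilon$ is reached with
$$(2+\alpha)\,\beta\, m_P(\varepsilon)+\tilde O(d/\varepsilon)$$
queries. The factor $\beta$ thus applies to the true sample complexity of each problem, with the same lower-order term as in the minimax theory. Because the constant is $2$, there is a saving at every noise level $\beta<1/2$, provided ERM is not already at the realizable-case rate $\tilde O(d/\varepsilon)$.

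We then show that $2\beta$ is only the worst case of the right quantity:

*The limiting fraction of labels needed to match ERM on every VC class is the probability that the label is a fair coin flip.*

## 3 Main Results

**Theorem 1.** *For every $\mathbb C$, every ERM learner, every $m\ge3$ and all $\varepsilon,\alpha\in(0,1)$, there is a two-round active learner that $\varepsilon$-matches the ERM learner at sample size $m$. Under every $P$, with probability at least $1-1/m$, its number of queries is at most*
$$(2+\alpha)\beta m+O\!\left(\frac{d\ln^2 m}{\alpha^3\varepsilon}\right).$$

The learner knows nothing about $P$, including $\beta$. The term $d/\varepsilon$ cannot be removed in general, because some classes require it even when $\beta=0$ (Hanneke and Yang, 2015).

**Calibrated Imputation:** The learner first trains a forecaster of the label. It queries the examples whose forecast is close to a fair coin, fills in the other labels by sampling from the forecast, and runs ERM. The forecaster need not approximate $\eta$, which may be unlearnable. It only has to be calibrated on certain events defined by $\mathbb C$, and this costs $\tilde O(d/\varepsilon)$ labels.

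### 3.1 The Optimal Number of Labels for Each Distribution

Define the *coin-flip mass* $\omega(P)=P_X(\eta=0)$. It always satisfies $\omega(P)\le2\beta$.

**Theorem 2.**

*(a) For every $\mathbb C$ and every ERM learner there are two-round active learners, one for each large $m$, that $(d\ln^6(m)/m)$-match it at sample size $m$. Under every $P$, they make at most $(\omega(P)+o(1))m$ queries with probability tending to one.*

*(b) For every $P$ with $\omega(P)>0$ there is a class of two Bayes classifiers for $P$ with the following property. If a sequence of active learners $o(m^{-1/2})$-matches plain ERM on this class, and $\rho<\omega(P)$, then its probability under $P$ of making at most $\rho m$ queries does not tend to one.*

If $P$ is noise-free outside $\{\eta=0\}$, the class in (b) has $\omega(P)=2\beta$. So the constant $2$ in Theorem 1 is optimal.

At the other extreme, suppose $\omega(P)=0$ and the excess error of ERM is of larger order than $\ln^6(m)/m$. Then $o(m)$ labels give at most $1+o(1)$ times that excess error. Under these two conditions, this is the type of improvement conjectured by Hanneke (2012).

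The next theorem gives a finite-sample version. Define
$$\Psi_P(m,\varepsilon)=\mathbb E\min\left\{m,\ \frac1{\varepsilon|\eta(X)|}\right\}.$$

**Theorem 3.**

*(a) For every $\mathbb C$, ERM learner, $m\ge 3$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-matching active learner with the following property. Whenever $\mathbb C$ contains a Bayes classifier for $P$, it makes $O(\Psi_P(m,\varepsilon/d)\ln^2m)$ queries with probability at least $1-1/m$.*

*(b) There is a universal constant $C_2$ such that the following holds. Suppose $P_X$ is atomless, $C_2\ln(m)/m\le\varepsilon<1$, and $\Psi_P(m,\varepsilon)\ge(m\varepsilon)^2$. Then there is a class of VC dimension one, containing a Bayes classifier for $P$, on which every learner that $\varepsilon$-matches plain ERM makes $\Omega(\Psi_P(m,\varepsilon)/\ln m)$ queries in expectation under $P$.*

For example, if $P_X(|\eta|\le t)\asymp t^a$ with $0<a<1$, then $\Psi_P(m,\varepsilon)\asymp m(m\varepsilon)^{-a}$ for $\varepsilon\ge1/m$. The last condition in (b) then says that $\varepsilon$ is at most of order $m^{-(1+a)/(2+a)}$, the worst-case passive rate for such noise.

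### 3.2 Arbitrary Passive Learners

Some restriction on the benchmark is necessary, since a contrived learner can read its answer from the noise rate of an irrelevant region.

**Proposition 4.** *Let $\beta_0\in(0,1)$ and $0<\rho<1-\beta_0$. There are a two-element class and a passive learner with the following property. For large $m$, every active learner making at most $\rho m$ queries has expected error larger by $\Omega(m^{-1/2})$ under some distribution with $\beta\le\beta_0$.*

However, every passive *guarantee* that depends only on the marginal and the noise level can be transferred at the same price.

**Theorem 5.** *Let $\mathbb A_p$ be any passive learner using $m\ge3$ examples, and let $\alpha,\varepsilon,\delta\in(0,1)$. There is a two-round active learner, calling $\mathbb A_p$ at most once, for which the following holds under every $P$.*

*Suppose $\mathbb A_p$ has excess error at most $\varepsilon_0$, with probability at least $1-\delta_0$, under all distributions with marginal $P_X$ and best-in-class error at most $(1+\alpha)\beta+\varepsilon$. Then, with probability at least $1-\delta_0-\delta$, the active learner has $\mathrm{er}_P(\hat h)\le\beta+\varepsilon_0+\varepsilon$ and its number of queries is at most*
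$$(2+\alpha)\beta m+O\!\left(\frac{(d\ln m+\ln(1/\delta))\ln m}{\alpha^3\varepsilon}\right).$$

The passive learner of Hanneke, Larsen, and Zhivotovskiy (2024) needs $m=O(\beta(d+\ln(1/\delta))/\varepsilon^2)+\tilde O(d/\varepsilon)$ examples (see also Mathiasen, Qian, and Zhivotovskiy, 2026). With this choice, Theorem 5 gives the upper bound in Theorem 1 of Hanneke (2025), in two rounds and with a randomized classifier.

## 4 Algorithm and Outline of the Analysis

**Forecasts and guesses:** A *forecaster* is a randomized map from $x$ to a number $V\in[-1,1]$, read as a prediction of $\eta(x)$. The algorithm trains forecasters $V_1,\dots,V_L$ in turn, with thresholds $1/2\ge\gamma_1>\dots>\gamma_L>0$ and $L\le\log_2m$. For a random example, let $U_0$ be the sure event and put
$$U_\ell=U_{\ell-1}\cap\{|V_\ell|<\gamma_\ell\},\qquad D_\ell=U_{\ell-1}\setminus U_\ell .$$
The example is *undecided* after stage $\ell$ on $U_\ell$, and *decided* at stage $\ell$ on $D_\ell$. On $D_\ell$, its *guess* and its forecast probability of a wrong guess are
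$$g=\operatorname{sign}V_\ell,\qquad q=\frac{1-|V_\ell|}2\le\frac{1-\gamma_\ell}2 .$$
For a classifier $f$, let $f^\sharp$ be the classifier that runs the forecasters trained so far, predicts $g$ if the example is decided, and predicts $f(x)$ otherwise.

**Calibration:** At stage $\ell$, the *forecast probability* of an event is its probability when $Y$ is replaced by a fresh label of mean $V_\ell$. For a finite net $\mathbb H\subseteq\mathbb C$, we train $V_\ell$ so that true and forecast probabilities nearly agree on the events
$$U_\ell\cap\{h(X)\ne Y\},\qquad D_\ell\cap\{h(X)\ne g,\ Y\ne g\},\qquad D_\ell\cap\{Y\ne g\}\qquad(h\in\mathbb H).\tag{1}$$
Lemma 8 gives the training procedure.

### 4.1 The Calibrated Imputation Algorithm

The inputs are $m$, the thresholds, $\varepsilon,\delta\in(0,1)$ and $\alpha\in(0,1/10]$. For large universal constants $C_0,C_1$, set
$$\Lambda=d\ln m+\ln\tfrac1\delta,\qquad n=\left\lceil\frac{C_1\Lambda\ln m}{\alpha^2\varepsilon}\right\rceil,\qquad \tau=\frac\Lambda n,\qquad n_\ell=\left\lceil\frac n{\gamma_\ell}\right\rceil,$$
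$$\kappa=\frac{\alpha}{30},\qquad m'=\lceil(1+\alpha)m\rceil,\qquad c=\sqrt{m'/m}.$$
Every step uses fresh examples and fresh randomness.

> **Algorithm** $\mathbb A_{\rm ci}$
>
> 0. If $n_L>m$, query $m$ examples and return the output of the passive learner.
> 1. Draw $m$ unlabeled examples. Let $\mathbb H\subseteq\mathbb C$ contain one concept for each labeling of them realized by $\mathbb C$. Write $\bar h\in\mathbb H$ for the representative of $h$, and set $\bar\pi(j)=\inf\{\pi(h):\bar h=j\}$.
> 2. For $\ell=1,\dots,L$:
>    - (a) Draw $n_\ell$ examples, query those in $U_{\ell-1}$, and train $V_\ell$ for the events (1).
>    - (b) Let $\hat p_\ell$ be the frequency of $U_\ell$ among $m$ unlabeled examples. If $\gamma_\ell\hat p_\ell\le C_0\tau$, *stop* and return $J^\sharp$ for an arbitrary $J\in\mathbb H$.
> 3. Draw a sample $S$ of $m'$ examples and query those in $U_L$. Give each example in $D_\ell$ the label $-g$ with probability $(1+\kappa\gamma_\ell)q$, and the label $g$ otherwise. Call the resulting labels $\tilde Y$ and the resulting sample $\tilde S$.
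> 4. Let $J$ minimize $c\,\hat{\mathrm{er}}_{\tilde S}+\bar\pi$ over $\mathbb H$. Return $\hat h=J^\sharp$.

The returned classifier is randomized. Drawing its random seed once, after training, gives a deterministic classifier with the same expected error. This suffices for Theorems 1–3.

### 4.2 Principles and Outline of the Proof

**The undecided examples are few:** By calibration, every concept errs on almost half of $U_\ell$. Hence $\Pr(U_\ell)$ is at most about $2\beta$.

**Imputation errors pay for themselves:** The imputed labels distort the empirical error of $h$ in proportion to how much $h$ disagrees with the guesses. Replacing $h$ by $h^\sharp$ lowers its true error in proportion to the same quantity, with a much larger constant. So $J$ is an approximate minimizer on the true sample, and passing to $J^\sharp$ gains a large multiple of its optimization error.

**From approximate to exact minimizers:** This is not yet enough, since a slightly suboptimal concept can have a much larger true error than the exact minimizer. Upper bounds on the error of ERM cannot help, because we must compete with its actual value.

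The slightly larger sample solves this problem. If empirical errors were Gaussian, then $c\,\hat{\mathrm{er}}_{S}$ would have the same law as the empirical error on $m$ examples *plus* $(c-1)\,\mathrm{er}$. This additional multiple of the true error outweighs the optimization error. Lemma 9 shows that the Gaussian calculation is accurate to $\tilde O(d/m)$, whatever the covariance.

## 5 Conclusions and Summary of the Appendices

The advantage of agnostic active learning over ERM holds on each distribution separately, up to a term of realizable-case order. Its size is governed by the labels that are nearly fair coin flips.

Appendix A discusses related work. Appendices B–D develop the tools. Appendix E proves the upper bounds, Appendix F proves the lower bounds, and Appendix G lists open questions.

## A Related Work

**Comparisons with passive learning:** The disagreement-based method of Dasgupta, Hsu, and Monteleoni (2007) retains the error bound of ERM on $m$ examples with about $\theta\beta m$ queries. The disagreement coefficient $\theta$ can be as large as $1/\beta$. Hanneke (2025, Appendix G) removes $\theta$, but compares with the worst-case error bound. Katz-Samuels et al. (2021) prove instance-dependent query bounds, and Price and Zhou (2023) compete with the best active learner for a given marginal and noise level. Neither compares with the actual error of ERM. Cui and Lu (2026) compute exact asymptotics for two-stage ERM in a Gaussian model. Proposition 4 is in the spirit of Theorem 22 of Hanneke (2012).

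**Isolating the hard region:** The idea of isolating a region of mass $O(\beta)$ and predicting separately on it is taken from Hanneke (2025). He also observes that its mass can be brought arbitrarily close to $2\beta$. That construction draws on Bousquet and Zhivotovskiy (2021), Puchkin and Zhivotovskiy (2021), and Hanneke, Larsen, and Zhivotovskiy (2024). Splitting the space by noise level appears in Hanneke and Yang (2015) and Hanneke, Wang, and Xu (2026).

Our undecided region is a hard-core measure in the sense of Impagliazzo (1995) and Holenstein (2005). Casacuberta, Dwork, and Vadhan (2024) derive such measures from multicalibration. The query rule itself is uncertainty sampling (Lewis and Gale, 1994).

**Tools:** Lemma 8 is a relative-error form of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Its proof follows defensive forecasting (Vovk, Takemura, and Shafer, 2005) and the minimax argument of Gupta et al. (2022). Lemma 9 uses Lindeberg's method with a soft maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013). Log-concavity reduces the usual polynomial error of that method to a logarithmic one. We prove both lemmas in full and make no claim of priority for them. The lower bounds adapt the coin and singleton constructions of Kääriäinen (2006) and Hanneke and Yang (2015).

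## B Notation and Concentration Inequalities

The letter $C$ denotes a universal constant that may change from line to line. For $u,v\ge0$, write $u\approx_\lambda v$ if $|\sqrt u-\sqrt v|\le C\sqrt\lambda$. This relation is symmetric, can be chained a bounded number of times, and implies
$$|u-v|\le\theta v+C\lambda/\theta\qquad\text{for all }\theta\in(0,1].\tag{2}$$
Conversely, $|u-v|\le C(\sqrt{\lambda v}+\lambda)$ implies $u\approx_\lambda v$, as one sees by treating $v\ge\lambda$ and $v<\lambda$ separately. Let $\mathcal Z_k=\{\pm2^{-i}:1\le i\le k\}$.

**Lemma 6.**

*(a) Let $u,v\in[0,1]$ and $\lambda\ge1/k$. If $zu-(e^z-1)v\le\lambda$ for all $z\in\mathcal Z_k$, then $u\approx_\lambda v$.*

*(b) Let $Z_1,\dots,Z_k\in[0,1]$ be adapted to a filtration. With probability at least $1-\delta$, their average is $\approx_\lambda$ the average of their conditional means given the past, where $\lambda=\ln(3k/\delta)/k$.*

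**Proof.** (a) Since $e^z-1\le z+z^2$, we have $|u-v|\le|z|v+\lambda/|z|$ for all $z\in\mathcal Z_k$. Take $|z|$ within a factor two of $\min\{1/2,\sqrt{\lambda/v}\}$.

(b) If $\bar Z_i$ is the conditional mean of $Z_i$, then $\exp(zZ_i-(e^z-1)\bar Z_i)$ has conditional mean at most one. Apply Markov's inequality to the product, take a union bound over $z$, and use (a). ∎

We also use the relative deviation inequalities of Vapnik and Chervonenkis (1974), in the following form.

**Lemma 7.** *For an i.i.d. sample of size $m\ge3$, with probability at least $1-\delta$, the frequency of every set $\{h\ne h'\}$ with $h,h'\in\mathbb C$ is $\approx_\lambda$ its probability, where $\lambda=(d\ln m+\ln(1/\delta))/m$.*

## C Calibrated Forecasts

Let $(W,Y)$ have any distribution on $\mathcal W\times\{\pm1\}$, with $\mathcal W$ finite. A *test* is a function $T(w,v,y)\in\{0,1\}$. Write $T^\circ(w,v)$ for its expectation when $y$ has mean $v$.

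**Lemma 8.** *Let $\mathcal T$ be a finite set of tests. From $k$ i.i.d. examples one can train a forecaster $V$, a randomized function of $W$, such that with probability at least $1-\delta$,*
$$\mathbb E\,T(W,V,Y)\approx_\lambda\mathbb E\,T^\circ(W,V)\quad\text{for all }T\in\mathcal T,\qquad\lambda=\frac{\ln(3k|\mathcal T|/\delta)}k .$$
*The procedure does not use the label of an example at which all tests vanish identically.*

**Proof.** Forecasts take values in $\{j/k:|j|\le k\}$. For $T\in\mathcal T$ and $z\in\mathcal Z_k$, put
$$\psi_{T,z}(w,v,y)=zT(w,v,y)-(e^z-1)T^\circ(w,v)\le1 .$$
If $y$ has mean $v$, then $\mathbb E e^{\psi_{T,z}}\le1$. We keep a weight for each pair $(T,z)$, initially one.

At time $i$, fix $w$ and consider the finite zero-sum game in which one player chooses $v$, the other chooses $y$, and the payoff is the weighted average of $e^{\psi_{T,z}(w,v,y)}$. Against any distribution of $y$, the grid point nearest to its mean has payoff at most $1+2/k$. By the minimax theorem, some distribution $\rho_i(w)$ over $v$ has expected payoff at most $1+2/k$ for both values of $y$.

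On seeing $(W_i,Y_i)$, multiply the weight of $(T,z)$ by $\exp\big(\mathbb E_{v\sim\rho_i(W_i)}\psi_{T,z}(W_i,v,Y_i)\big)$. If all tests vanish at $W_i$, this factor is one. By Jensen's inequality the total weight grows by a factor at most $1+2/k$, so every final weight is at most $2e^2k|\mathcal T|$. Taking logarithms and applying Lemma 6(a) gives
$$\frac1k\sum_i\mathbb E_{v\sim\rho_i(W_i)}T(W_i,v,Y_i)\ \approx_\lambda\ \frac1k\sum_i\mathbb E_{v\sim\rho_i(W_i)}T^\circ(W_i,v).$$

Let $V$ have law $\frac1k\sum_i\rho_i(W)$. Each map $\rho_i$ is determined by the first $i-1$ examples. So by Lemma 6(b) and a union bound, the two sides are $\approx_\lambda\mathbb E\,T(W,V,Y)$ and $\approx_\lambda\mathbb E\,T^\circ(W,V)$, respectively. ∎

In Step 2(a), we take $W$ to consist of $(h(X))_{h\in\mathbb H}$ and the indicator of $U_{\ell-1}$. The tests are the indicators of the events (1). They vanish outside $U_{\ell-1}$, so the stage takes one round and queries only undecided examples.

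## D Comparing Minimizers at Two Sample Sizes

**Lemma 9.** *Let $\xi,\xi_1,\dots,\xi_k$ be i.i.d. centered random vectors in $[-1,1]^M$, and let $G$ be a centered Gaussian vector with the same covariance $\Sigma$. For every $x\in\mathbb R^M$,*
$$\Big|\mathbb E\max_h\Big(x_h+\sum_{i\le k}\xi_{i,h}\Big)-\mathbb E\max_h\big(x_h+\sqrt k\,G_h\big)\Big|\le C\ln(eM)\ln(ek).$$
*The same holds with minima in place of maxima.*

**Proof.** Define
$$u_0(x)=\ln\sum_he^{x_h},\qquad u_t(x)=\mathbb E\,u_0(x+\sqrt t\,G).$$
Since $0\le u_0-\max\le\ln M$, it suffices to compare $\mathbb E\,u_0(x+\sum_i\xi_i)$ with $u_k(x)$.

Fix $t>0$. Let $\varrho_h=\partial_hu_0$ and $p_h(x)=\partial_hu_t(x)=\mathbb E\,\varrho_h(x+\sqrt t\,G)$. The $p_h$ are positive and sum to one. Each $\varrho_h=\exp(x_h-u_0)$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $p_h$ is log-concave. For $v\in[-1,1]^M$, put
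$$I(x;v)=\sum_h\frac{(\partial_vp_h(x))^2}{p_h(x)} .$$

*Step 1: $I$ controls third derivatives.* Let $f_h(\theta)=\ln p_h(x+\theta v)$. Then $f_h''\le0$. Also $|f_h'|\le2$, because $|\partial_v\varrho_h|\le2\varrho_h$. Differentiating $\sum_hp_h=1$ twice gives
$$\sum_hp_h|f_h''|=\sum_hp_h(f_h')^2=I(x+\theta v;v).$$
Consequently, at every point of the line,
$$\sum_h|\partial_v^2p_h|\le2I,\qquad \Big|\frac{dI}{d\theta}\Big|=\Big|\sum_hp_h\big((f_h')^3+2f_h'f_h''\big)\Big|\le6I.\tag{3}$$
In particular, $I(x+\theta v;v)\le e^6I(x;v)$ for $\theta\in[0,1]$.

*Step 2: $I$ is small on average.* Write $G=\Sigma^{1/2}Z$ with $Z$ standard normal. Let $\mu_h=\mathbb E[Z\varrho_h(x+\sqrt tG)]/p_h(x)$. Gaussian integration by parts gives $\Sigma^{1/2}\nabla p_h=p_h\mu_h/\sqrt t$. By Jensen's inequality and $\varrho_h\le1$,
$$e^{|\mu_h|^2}\le\mathbb E\big[e^{\langle\mu_h,Z\rangle}\varrho_h\big]/p_h\le e^{|\mu_h|^2/2}/p_h .$$
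Thus $|\mu_h|^2\le2\ln(1/p_h)$. Since also $I\le4$, for every $x$ we have
$$\mathbb E\,I(x;\xi)=\frac1t\sum_hp_h|\mu_h|^2\le\iota(t):=\min\Big\{4,\frac{2\ln M}t\Big\}.\tag{4}$$

*Step 3: interpolation.* Let $H_t(x)=\mathbb E\,\partial_\xi^2u_t(x)$, so that $\partial_tu_t=H_t/2$. We have
$$\partial_v^3u_t=\sum_hv_h\,\partial_v^2p_h,\qquad \partial_vH_t=\mathbb E\sum_hv_h\,\partial_\xi^2p_h .$$
Hence Taylor's theorem, (3) and (4) give, for all $x$ and all $v\in[-1,1]^M$,
$$\big|\mathbb E\,u_t(x+\xi)-u_t(x)-\tfrac12H_t(x)\big|\le C\iota(t),\qquad |H_t(x+v)-H_t(x)|\le2\iota(t).\tag{5}$$

For an integer $j\ge0$ and $\theta\in[0,1]$, put $t=j+1-\theta$ and
$$\chi(\theta)=\theta\,\mathbb E\,u_t(x+\xi)+(1-\theta)u_t(x).$$
Then $\chi(0)=u_{j+1}(x)$ and $\chi(1)=\mathbb E\,u_j(x+\xi)$. Moreover,
$$\chi'(\theta)=\mathbb E\,u_t(x+\xi)-u_t(x)-\tfrac12H_t(x)-\tfrac\theta2\,\mathbb E\big[H_t(x+\xi)-H_t(x)\big].$$
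By (5), $|\chi(1)-\chi(0)|\le C\int_j^{j+1}\iota$. Apply this at the point $x+\xi_1+\dots+\xi_{k-j-1}$, take expectations, and sum over $j=0,\dots,k-1$. The sum telescopes, and the total error is at most $C\int_0^k\iota\le C(4+2\ln M\ln k)$. Changing signs gives the statement for minima. ∎

Now fix a finite class $\mathbb H$, a penalty $\bar\pi$, and integers $m<m'\le2m$. Let $c=\sqrt{m'/m}$ and $s=(c-1)/2$. For samples $S_0\sim P^m$ and $S\sim P^{m'}$, define
$$R=\hat{\mathrm{er}}_{S_0}+\bar\pi,\qquad R'=c\,\hat{\mathrm{er}}_{S}+\bar\pi,\qquad \Delta=R-\min_{\mathbb H}R,\qquad\Delta'=R'-\min_{\mathbb H}R' .$$

**Lemma 10.** *For any random elements $f,J$ of $\mathbb H$, which may depend on the samples,*
$$\mathbb E\Big[\mathrm{er}(J)-\frac{\Delta'(J)}s\Big]\le\mathbb E\Big[\mathrm{er}(f)+\frac{\Delta(f)}s\Big]+\frac{C\ln(e|\mathbb H|)\ln m}{sm}.$$

**Proof.** Let $G$ be centered Gaussian with the covariance of the loss vector $(\mathbb 1[h(X)\ne Y])_{h\in\mathbb H}$. The function
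$$\Gamma(a)=\mathbb E\min_{h}\big(a\,\mathrm{er}(h)+\bar\pi(h)+G_h/\sqrt m\big)$$
is concave. Put $\zeta=C\ln(e|\mathbb H|)\ln(m)/m$. Since $c/\sqrt{m'}=1/\sqrt m$, Lemma 9 gives, for every real $a$,
$$\big|\mathbb E\min(R+a\,\mathrm{er})-\Gamma(1+a)\big|\le\zeta,\qquad\big|\mathbb E\min(R'+a\,\mathrm{er})-\Gamma(c+a)\big|\le\zeta .$$
Evaluating the minima at $f$ and at $J$ shows
$$\min(R+s\,\mathrm{er})\le\min R+\Delta(f)+s\,\mathrm{er}(f),$$
$$\min(R'-s\,\mathrm{er})\le\min R'+\Delta'(J)-s\,\mathrm{er}(J).$$
Take expectations, and use $c=1+2s$ and concavity:
$$\begin{aligned}\mathbb E[s\,\mathrm{er}(J)-\Delta'(J)]-2\zeta&\le\Gamma(1+2s)-\Gamma(1+s)\\&\le\Gamma(1+s)-\Gamma(1)\le\mathbb E[s\,\mathrm{er}(f)+\Delta(f)]+2\zeta .\end{aligned}$$
Dividing by $s$ proves the lemma. ∎

## E Proofs of the Upper Bounds

If Step 0 applies, the error guarantees are immediate and fewer than $n_L$ labels are used. Assume from now on that $n_L\le m$, so that $\Lambda/m\le\Lambda/n_\ell\le\gamma_\ell\tau$ for all $\ell$.

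We call Steps 1–2 the *pilot*. Probabilities of events concerning a fresh example are conditional on the pilot, and sums over $\ell$ run over the executed stages. For $h\in\mathbb H$, let $A_{\ell,h}=D_\ell\cap\{h(X)\ne g\}$ and define
$$p_\ell=\Pr(U_\ell),\qquad r_\ell(h)=\Pr(A_{\ell,h}),\qquad w(h)=\sum_\ell\gamma_\ell r_\ell(h),$$
$$a_\ell(h)=\Pr(A_{\ell,h},\,Y\ne g),\qquad b_\ell(h)=\mathbb E[q\,\mathbb 1_{A_{\ell,h}}]\le\tfrac{1-\gamma_\ell}2\,r_\ell(h).$$

**The good events.** By Sauer's lemma, $|\mathbb H|\le(m+1)^d$. Lemmas 6–8 and a union bound give an event $E_1$, of probability at least $1-\delta/2$, on which the following hold.

- Every $h\in\mathbb C$ has $P_X(h\ne\bar h)\le C\Lambda/m$.
- At each stage, the true and forecast probabilities of the events (1) are $\approx_{\gamma_\ell\tau}$ each other. In particular, $a_\ell(h)\approx_{\gamma_\ell\tau}b_\ell(h)$.
- At each stage, $\hat p_\ell\approx_{\gamma_\ell\tau}p_\ell$, and the fraction of examples queried is $\approx_{\gamma_\ell\tau}p_{\ell-1}$.

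Given a pilot that does not stop, Lemma 6(b) gives an event $E_2$ of conditional probability at least $1-\delta/2$. On $E_2$, the frequencies in Step 3 of the events
$$U_L,\qquad A_{\ell,h}\cap\{Y\ne g\},\qquad A_{\ell,h}\cap\{\tilde Y\ne g\}$$
are all $\approx_{\Lambda/m}$ their probabilities.

None of these constants depends on $C_0$ or $C_1$. We fix $C_0$ in the next lemma, and choose $C_1$ last. Put $\sigma=CL\tau/\kappa$ for a sufficiently large $C$.

**Lemma 11** (Undecided examples). *On $E_1$, for every executed stage $\ell$ and every $h\in\mathbb C$,*
$$\big|\mathbb E[\mathbb 1_{U_\ell}\,Yh(X)]\big|\le2\gamma_\ell p_\ell+C\tau.\tag{6}$$
*If the algorithm stops at stage $\ell$, the right side is $O(\tau)$. Otherwise it is at most $3\gamma_\ell p_\ell$, and $\tau\le\gamma_\ell p_\ell$.*

**Proof.** First let $h\in\mathbb H$. Let $a$ and $b$ be the true and forecast probabilities of $U_\ell\cap\{h(X)\ne Y\}$. Since $|V_\ell|<\gamma_\ell$ on $U_\ell$, we have $|p_\ell-2b|\le\gamma_\ell p_\ell$. By (2) and $b\le p_\ell$, we have $|a-b|\le\gamma_\ell p_\ell/2+C\tau$. The left side of (6) equals $|p_\ell-2a|$, which proves (6) on $\mathbb H$. Passing from $\bar h$ to $h$ costs at most $C\Lambda/m\le C\tau$.

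By (2) again, $p_\ell\le2\hat p_\ell+C\tau$ and $\hat p_\ell\le2p_\ell+C\tau$. The remaining claims follow from the stopping rule when $C_0$ is large enough. ∎

**Lemma 12** (Decided examples). *On $E_1$, every $h\in\mathbb H$ satisfies*
$$\mathrm{er}(h^\sharp)\le\mathrm{er}(h)-w(h)/2+\sigma.\tag{7}$$
*On $E_1\cap E_2$, there is a number $B$, not depending on $h$, such that every $h\in\mathbb H$ satisfies*
$$-\sigma\le\hat{\mathrm{er}}_S(h)-\hat{\mathrm{er}}_{\tilde S}(h)-B\le2\kappa w(h)+\sigma.\tag{8}$$

**Proof.** On a decided example, for either label $y$,
$$\mathbb 1[h\ne y]=\mathbb 1[g\ne y]+\mathbb 1[h\ne g]\,\big(1-2\cdot\mathbb 1[y\ne g]\big).\tag{9}$$
Hence $\mathrm{er}(h)-\mathrm{er}(h^\sharp)=\sum_\ell(r_\ell-2a_\ell)$, where we omit the argument $h$. By (2),
$$2a_\ell\le2(1+\gamma_\ell/2)b_\ell+C\tau\le(1-\gamma_\ell/2)r_\ell+C\tau .$$
Summing over $\ell$ proves (7).

Let $\hat a_\ell$ and $\tilde a_\ell$ be the frequencies in Step 3 of $A_{\ell,h}\cap\{Y\ne g\}$ and $A_{\ell,h}\cap\{\tilde Y\ne g\}$. On $E_1\cap E_2$ we have $\hat a_\ell\approx_{\gamma_\ell\tau}b_\ell$ and $\tilde a_\ell\approx_{\gamma_\ell\tau}(1+\kappa\gamma_\ell)b_\ell$. By (2) with $\theta=\kappa\gamma_\ell/4$, each of these approximations has error at most $\kappa\gamma_\ell b_\ell/2+C\tau/\kappa$. Therefore
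$$-C\tau/\kappa\le\tilde a_\ell-\hat a_\ell\le2\kappa\gamma_\ell b_\ell+C\tau/\kappa\le\kappa\gamma_\ell r_\ell+C\tau/\kappa .$$
The samples $S$ and $\tilde S$ agree on undecided examples. So by (9), $\hat{\mathrm{er}}_S(h)-\hat{\mathrm{er}}_{\tilde S}(h)$ equals $2\sum_\ell(\tilde a_\ell-\hat a_\ell)$ plus a term not depending on $h$. This proves (8). ∎

**Lemma 13** (Error guarantee). *With $\delta=1/m$ and any admissible thresholds, $\mathbb A_{\rm ci}$ $\varepsilon$-matches the ERM learner at sample size $m$.*

**Proof.** The failure of $E_1$ adds at most $1/m\le\tau$ to the expected error. Condition on a pilot in $E_1$.

*The algorithm stops.* By Lemma 11, $\mathrm{er}(J^\sharp)\le\mathrm{er}(h^\sharp)+C\tau$ for all $h\in\mathbb H$. By (7) and the net property,
$$\mathrm{er}(J^\sharp)\le\beta+C\sigma\le\mathbb E\,\mathrm{er}(\hat f_m)+C\sigma .$$

*The algorithm reaches Step 4.* We use the notation of Lemma 10. Here $c\le3/2$ and $6\kappa=\alpha/5\le s\le1$. Since $J$ minimizes $c\,\hat{\mathrm{er}}_{\tilde S}+\bar\pi$, on $E_2$ inequality (8) gives
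$$\Delta'(J)\le c\,\big(2\kappa w(J)+2\sigma\big)\le s\,w(J)/2+3\sigma .$$
Together with (7), this yields
$$\mathrm{er}(J^\sharp)\le\mathrm{er}(J)-\Delta'(J)/s+4\sigma/s .$$
Outside $E_2$ we still have $\Delta'(J)\le2c\le3$. Hence
$$\mathbb E\,\mathrm{er}(J^\sharp)\le\mathbb E\big[\mathrm{er}(J)-\Delta'(J)/s\big]+4(\sigma+\delta)/s.\tag{10}$$

Now run the ERM learner on an independent sample $S_0\sim P^m$, and let $f\in\mathbb H$ be the representative of its output $\hat f_m$. Then $\mathrm{er}(f)\le\mathrm{er}(\hat f_m)+C\Lambda/m$. By Lemma 7, with probability at least $1-\delta$, every $h\in\mathbb C$ disagrees with $\bar h$ on at most a $C\Lambda/m$ fraction of $S_0$. In that case, for every $h\in\mathbb C$,
$$R(f)\le\hat{\mathrm{er}}_{S_0}(\hat f_m)+\pi(\hat f_m)+\frac{C\Lambda}m\le\hat{\mathrm{er}}_{S_0}(\bar h)+\pi(h)+\frac{2C\Lambda+1}m .$$
Taking the infimum over $h$ gives $\Delta(f)=O(\Lambda/m)$. In all cases $\Delta(f)\le3$. Thus
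$$\mathbb E\big[\mathrm{er}(f)+\Delta(f)/s\big]\le\mathbb E\,\mathrm{er}(\hat f_m)+C\Lambda/(sm).\tag{11}$$

Combining (10), Lemma 10 and (11),
$$\mathbb E\,\mathrm{er}(J^\sharp)-\mathbb E\,\mathrm{er}(\hat f_m)\le\frac Cs\Big(\sigma+\frac{\Lambda\ln m}m\Big).$$
In both cases the total loss is at most $C\tau\ln(m)/\alpha^2\le C\varepsilon/C_1$. This is at most $\varepsilon$ when $C_1$ is large. ∎

It remains to count queries, which we do on the good events. In the next three proofs, $\delta=1/m$.

**Proof of Theorem 1.** Take $L=1$ and $\gamma_1=\alpha\le1/10$. The first round uses $n_1=O(d\ln^2(m)/(\alpha^3\varepsilon))$ labels. If there is a second round, Lemma 11 gives, for every $h\in\mathbb C$,
$$\mathrm{er}(h)\ge\Pr(U_1,\ h(X)\ne Y)\ge(1-3\alpha)p_1/2 .$$
So $p_1\le2\beta/(1-3\alpha)$. By $E_2$ and (2), the number of labels in the second round is at most
$$(1+\alpha)p_1m'+\frac{C\Lambda}\alpha\le\frac{2(1+\alpha)^2}{1-3\alpha}\beta m+\frac{C\Lambda}\alpha\le(2+15\alpha)\beta m+\frac{C\Lambda}\alpha.\tag{12}$$
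Run the algorithm with $\alpha/15$ in place of the $\alpha$ in the theorem, and apply Lemma 13. ∎

**Proof of Theorem 2(a).** Enumerate a countable algebra generating the $\sigma$-algebra, and let $f_1,f_2,\dots$ be the corresponding classifiers. They are dense among all classifiers in $L_1(P_X)$, for every $P_X$.

Take $L=1$, $\gamma_1=\alpha=1/\ln m$ and $\varepsilon=d\ln^6(m)/m$. For $i\le m$, add the event $U_1\cap\{f_i(X)\ne Y\}$ to (1), and add $f_i(X)$ to $W$. The logarithm of the number of tests remains $O(\Lambda)$. So Lemma 13 still applies, and (6) also holds for these $f_i$.

The first round uses $O(m/\ln m)$ labels. Forecasts are independent of $Y$ given $X$, so (6) gives
$$\mathbb E\big[\mathbb 1_{U_1}|\eta(X)|\big]\le2\gamma_1+C\tau+2\min_{i\le m}P_X(f_i\ne\operatorname{sign}\eta)=o(1),$$
where $\operatorname{sign}0=1$. Thus $p_1\le P_X(|\eta|\le t)+o(1)$ for every fixed $t>0$, and so $p_1\le\omega(P)+o(1)$. The leftmost expression in (12) is therefore at most $(\omega(P)+o(1))m$. ∎

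**Proof of Theorem 3(a).** Take $\alpha=1/10$, $\gamma_\ell=2^{-\ell}$ and $L=\max\{1,\lfloor\log_2(m/n)\rfloor\}$. Since $n=O(d\ln^2(m)/\varepsilon)$, it suffices to bound the number of queries by $C\,\mathbb E\min\{m,n/|\eta(X)|\}$. This is clear if $m<2n$, when Step 0 applies. Otherwise, stage 1 uses $2n\le m$ labels.

Suppose the algorithm does not stop at stage $\ell$. Lemma 11, applied to the Bayes classifier, gives $\mathbb E[\,|\eta(X)|\mid U_\ell]\le3\gamma_\ell$. By Markov's inequality, $p_\ell\le2P_X(|\eta|\le6\gamma_\ell)$.

The next batch, in stage $\ell+1$ or in Step 3, has at most $4n2^\ell$ examples. The fraction queried is at most $2p_\ell+C\tau\le Cp_\ell$. So the total number of queries is at most
$$2n+Cn\,\mathbb E\sum_{\ell\le L}2^\ell\,\mathbb 1\big[2^\ell\le6/|\eta(X)|\big]\le C\,\mathbb E\min\{m,\ n/|\eta(X)|\}.$$
Lemma 13 completes the proof. ∎

**Proof of Theorem 5.** Take $L=1$ and $\gamma_1=\alpha\le1/10$. Use $m$ examples in Step 3, and let $J=\mathbb A_p(\tilde S)$ in Step 4. The query bound (12) and the treatment of stopping are unchanged.

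Condition on a pilot in $E_1$ that does not stop. Then $\tilde S$ is i.i.d. from the law $\tilde P$ of $(X,\tilde Y)$, which has marginal $P_X$. Let
$$\nu=\Pr(D_1,Y\ne g),\qquad\tilde\nu=\Pr(D_1,\tilde Y\ne g),\qquad\tilde q=(1+\kappa\alpha)q\le1/2 .$$
By (9), every classifier $f$ satisfies
$$\mathrm{er}_{\tilde P}(f)=\mathrm{er}_P(f^\sharp)+\tilde\nu-\nu+\mathbb E\big[\mathbb 1_{D_1}\mathbb 1[f\ne g](1-2\tilde q)\big].$$
The last term is nonnegative. For $f=h\in\mathbb H$, it equals $r_1-2(1+\kappa\alpha)b_1$. By (2), this is at most $r_1-2a_1+\sigma=\mathrm{er}_P(h)-\mathrm{er}_P(h^\sharp)+\sigma$. Therefore
$$\mathrm{er}_P(J^\sharp)\le\mathrm{er}_{\tilde P}(J)-(\tilde\nu-\nu),\qquad\mathrm{er}_{\tilde P}(h)\le\mathrm{er}_P(h)+(\tilde\nu-\nu)+\sigma.\tag{13}$$

Choose $h\in\mathbb H$ with $\mathrm{er}_P(h)\le\beta+C\tau$. Calibration on the third event in (1) gives $\tilde\nu\le(1+\alpha)\nu+C\tau$. By (7), $\nu\le\mathrm{er}_P(h^\sharp)\le\beta+C\sigma$. So
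$$\mathrm{er}_{\tilde P}(h)\le(1+\alpha)\beta+C\sigma\le(1+\alpha)\beta+\varepsilon,$$
and the guarantee of $\mathbb A_p$ applies to $\tilde P$. With probability at least $1-\delta_0$, it gives $\mathrm{er}_{\tilde P}(J)\le\mathrm{er}_{\tilde P}(h)+\varepsilon_0$. Then (13) yields $\mathrm{er}_P(J^\sharp)\le\beta+\varepsilon_0+\varepsilon$. Finally, rescale $\alpha$ as in the proof of Theorem 1. ∎

## F Proofs of the Lower Bounds

Let $\Phi$ be the standard normal distribution function, and let $h^\star=\operatorname{sign}\eta$.

**Proof of Theorem 2(b).** Let $B=\{\eta=0\}$ and $\omega=P_X(B)$. The two concepts agree with $h^\star$ outside $B$ and are constant on $B$, with opposite signs. Let $P_m^\pm$ be obtained from $P$ by setting $\eta=\pm m^{-1/2}$ on $B$.

Under $P_m^\pm$, the class contains a Bayes classifier. The excess error of any classifier is at least $\omega m^{-1/2}$ times its probability of predicting the wrong sign at a random point of $B$, with equality for the two concepts. By the central limit theorem, ERM chooses the wrong sign with probability $\Phi(-\sqrt\omega)+o(1)$.

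Suppose that under $P$ the active learners make at most $\rho m$ queries with probability tending to one. Answer their queries in $B$ from a sequence of independent coins. Exceeding the budget is an event determined by the first $\lfloor\rho m\rfloor$ coins and by variables whose law is the same under $P$ and $P_m^\pm$. The likelihood ratio of these coins has second moment at most $(1+1/m)^{m}\le e$ under $P$. By Cauchy–Schwarz, the budget is also respected with probability tending to one under $P_m^\pm$.

Thus, up to $o(1)$ in probability, the learner's prediction at a random point of $B$ is a test of the sign based on $\lfloor\rho m\rfloor$ coins. Majority vote is an optimal test, so the error probability, averaged over the two signs, is at least $\Phi(-\sqrt\rho)-o(1)$. For one of the signs, the learner's expected error exceeds that of ERM by at least
$$\omega m^{-1/2}\big(\Phi(-\sqrt\rho)-\Phi(-\sqrt\omega)-o(1)\big).$$
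Since $\rho<\omega$, this is not $o(m^{-1/2})$. ∎

**Proof of Theorem 3(b).** Write $\Psi=\Psi_P(m,\varepsilon)$ and $F(t)=P_X(|\eta|\le t)$. Let $t_0=C_2\ln(m)/(m\varepsilon)\le1$ and $t_i=\min\{1,2^it_0\}$, ending when $t_i=1$. There are at most $1+\log_2m$ indices $i\ge1$, and
$$\Psi\le mF(t_0)+\sum_{i\ge1}\frac{2F(t_i)}{t_i\varepsilon}.$$
For $C_2\ge128$, some $\gamma=t_i$ therefore satisfies
$$\frac{F(\gamma)}{\gamma\varepsilon}\ge\frac\Psi{2C_2\ln m}\ge\frac{64}{\gamma^2}.\tag{14}$$
The second inequality uses $\Psi\ge(m\varepsilon)^2$ and $\gamma\ge t_0$.

Put $\mu=64\varepsilon/\gamma$, so that $\mu\le F(\gamma)$ by (14). Choose $K=\lfloor F(\gamma)/\mu\rfloor\le m$ disjoint blocks of mass $\mu$ inside $\{|\eta|\le\gamma\}$. The class consists of $h^\star$ and the $K$ classifiers obtained by flipping $h^\star$ on one block. It has VC dimension one.

Any two concepts disagree on mass at most $2\mu$. By Bernstein's inequality and a union bound, under every distribution with marginal $P_X$, the expected excess error of ERM is at most
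$$C\big(\sqrt{\mu\ln(m)/m}+\ln(m)/m\big).$$
This is at most $\varepsilon$ for large $C_2$. So an $\varepsilon$-matching learner has expected excess error at most $2\varepsilon$ under all these distributions.

Let $P_i^\pm$ be obtained from $P$ by setting $\eta=\pm\gamma h^\star/2$ on block $i$. The class contains a Bayes classifier for each of them, and misclassifying the whole block costs $\gamma\mu/2=32\varepsilon$. Consider the event that the learner's output agrees with $h^\star$ at a random point of block $i$. It has probability at least $15/16$ under $P_i^+$ and at most $1/16$ under $P_i^-$. For one of the signs, this differs from its probability under $P$ by at least $7/16$.

Let $N_i$ be the number of queries in block $i$. Each such label contributes Kullback–Leibler divergence at most $(3\gamma/2)^2/(1-\gamma^2/4)\le3\gamma^2$, and other observations contribute nothing. The chain rule and Pinsker's inequality give
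$$3\gamma^2\,\mathbb E_PN_i\ge2(7/16)^2>1/3 .$$
Summing over blocks, the expected number of queries is at least $K/(9\gamma^2)\ge F(\gamma)/(1152\,\gamma\varepsilon)$. Now apply (14). ∎

**Proof of Proposition 4.** Let $\mathcal X=\{x_0,x_1\}$ with $P_X(x_0)=\beta_0$. The two concepts differ at $x_0$ and predict $+1$ at $x_1$. For a constant $a\in(0,1)$ and a common sign, set
$$\eta(x_0)=\pm a\,m^{-1/2},\qquad\Pr(Y=-1\mid x_1)=\beta_0/4\pm m^{-1/2}.$$
For large $m$, the class contains the Bayes classifier and $\beta\le\beta_0$.

The passive learner predicts at $x_0$ by comparing the frequency of negative labels at $x_1$ with $\beta_0/4$. Put $z=(\frac{\beta_0}4(1-\frac{\beta_0}4))^{-1/2}$. This learner chooses the wrong sign with probability $\Phi(-z\sqrt{1-\beta_0})+o(1)$.

For the active learner, replacing the labels at $x_0$ by fair coins changes probabilities by at most $\frac12\sqrt{e^{a^2}-1}\le a$. After this change, its only information is at most $\rho m$ labels at $x_1$. By the Neyman–Pearson lemma and the central limit theorem, its average probability of a wrong sign is at least $\Phi(-z\sqrt\rho)-a-o(1)$.

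Choose $a<\Phi(-z\sqrt\rho)-\Phi(-z\sqrt{1-\beta_0})$. A wrong sign costs $\beta_0a\,m^{-1/2}$, which proves the claim. ∎

## G Future Directions

**Proper Learning:** Replacing $J$ by $J^\sharp$ is what pays for the imputation errors. We do not know the optimal fraction of labels when the output must belong to $\mathbb C$.

**Computational Efficiency:** The forecaster keeps a weight for every element of the net. It remains open whether Theorem 1 can be achieved with polynomially many calls to an ERM oracle.

**The Fast-Rate Regime:** Our theorems give no saving at the accuracy of ERM when its excess error is already $\tilde O(d/m)$. Theorem 3(b) shows that this is unavoidable, up to factors of $d$ and logarithms, for guarantees that hold uniformly over distributions. We have not addressed what can be achieved in this regime by purely asymptotic guarantees for a fixed distribution.
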